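# Exact Conditions for Uniform Consistency of a Cross-Validated Moving Average with Errors of Comparable Size

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Bjerve, Doksum & Yandell (1985) proved that the $k$-nearest neighbour average is uniformly consistent when a non-random $k$ meets a variance condition and a spacing condition. We let least squares cross-validation choose $k$ from $1,\dots,n-1$. For arbitrary distinct design points in $[0,1]$ and independent errors of comparable size, the estimate is uniformly consistent for all regression functions of Hölder exponent $\beta>1/2$ if and only if *some* sequence $k_n$ meets those two conditions. With squared errors in place of variances, the criterion also holds for smoothly rescaled i.i.d. errors having only a mean. For $\beta\le\min(1,d/2)$, evenly spread designs in $[0,1]^d$ and i.i.d. errors of finite positive variance, uniform consistency over a Hölder ball holds if and only if $y^{1+d/(2\beta)}P(|\varepsilon|>y)\to0$.

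*Key words:* non-parametric regression, nearest neighbour, cross-validation, uniform consistency, heavy tails, confidence bands.

## 1. Introduction

Suppose that $Y_i=m(x_i)+\varepsilon_i$, $i=1,\dots,n$, where the $x_i$ are fixed and the errors are independent with mean zero. We want to estimate $m$, uniformly in $x$, by the moving average

$$\hat m_k(x)=k^{-1}\sum_{i\in I_k(x)}Y_i .$$

Here $I_k(x)$ indexes the $k$ design points nearest to $x$, ties going to the smaller index. The theorem of Bjerve, Doksum & Yandell (1985, section 6), henceforth BDY, states that $\sup_x|\hat m_k(x)-m(x)|\to0$ in probability if $m$ is Lipschitz and $k=k_n$ satisfies

$$\sum_{i=1}^n\operatorname{var}\varepsilon_i=o(k_n^2),\qquad \max_j\,(x_{j+k_n}-x_j)\to0. \tag{1.1}$$

They left the choice of $k$ open and named cross-validation as a possible approach.

For non-random $k$, uniform convergence has also been studied by Devroye (1978) and Cheng (1984), and for errors of infinite variance by Mukerjee (1993). Jiang (2019) and Bettinger, Portier & Saumard (2025) give finite sample bounds. The uniform in bandwidth theorems of Einmahl & Mason (2005) cover kernel estimates with a data-driven bandwidth, once that bandwidth is known to lie in a suitable range. The theory of cross-validation, in contrast, mostly concerns average squared error: see Wong (1983), Li (1984, 1987), Azadkia (2019) and the review by Chetverikov (2024). We know of no earlier sup norm result for the nearest neighbour estimate with $k$ cross-validated by least squares over its whole range.

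Let $N_k(i)=I_{k+1}(x_i)\setminus\{i\}$, and let $\hat k$ be any minimizer of

$$CV(k)=\sum_{i=1}^n\Big(Y_i-k^{-1}\sum_{j\in N_k(i)}Y_j\Big)^2,\qquad 1\le k\le n-1 .$$

Our main result, Theorem 1, goes beyond the theorem of BDY in three ways.

* A sequence satisfying (1.1) need only exist. The estimate $\hat m_{\hat k}$ is then uniformly consistent, for every Hölder exponent above $1/2$.
* The existence of such a sequence is also necessary.
* For smoothly rescaled i.i.d. errors no variance is needed. If each subinterval receives a positive fraction of the design, a finite mean is enough. No non-random sequence $k_n$ achieves this for all error laws.

The theorem assumes a fixed bounded interval and errors of comparable size, which BDY do not. An example shows that the second restriction cannot simply be dropped. Theorem 2 shows that the exponent $1/2$ is critical. It gives the exact tail condition for rougher functions and for several regressors, assuming an evenly spread design and i.i.d. errors of finite variance.

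Least squares cross-validation is known to be sensitive to outliers (Leung, 2005). Here the sensitivity helps. An isolated error of size $R$ typically adds about $R^2/k$ to the part of the criterion that varies with $k$. This drives $\hat k$ far enough beyond $R$ for the error to be averaged away.

Section 2 contains the assumptions and two inequalities, and section 3 a confidence band valid for all $k$ at once. The criterion is analysed in section 4 and its minimizer in section 5. Theorem 1 is proved in section 6 and applied to bands in section 7. Section 8 contains Theorem 2, and section 9 gives examples.

## 2. Preliminaries

Until section 8, $0\le x_1<\dots<x_n\le1$. The design, the errors and $m$ may depend on $n$. Put $x_j=0$ for $j\le0$ and $x_j=1$ for $j>n$, and define

$$\Delta(k)=\max_j\,(x_{j+k}-x_j),\qquad R^2=\sum_{i=1}^n\varepsilon_i^2 .$$

The function $\Delta$ is non-decreasing and subadditive. Each $I_k(x)$ consists of consecutive indices, increases with $k$, and indexes points within $\Delta(k)$ of $x$.

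Let $\mathcal H(\beta,L)$ be the class of functions with $|f(x)-f(y)|\le L|x-y|^\beta$. For a function $f$ we write $f_i=f(x_i)$, and for any vector $f$ we write $\bar f_k(x)=k^{-1}\sum_{i\in I_k(x)}f_i$. The letters $c,C$ denote positive constants, free of $n$ and $k$, which may change from line to line.

By errors of *comparable size* we mean that one of the following holds.

**(E1)** There are $a>0$ and numbers $1\le s_n=o(n^{1/2})$ such that $E\varepsilon_i^2\le s_n^2$ and $E|\varepsilon_i|\ge as_n$ for all $i$.

**(E2)** $\varepsilon_i=\tau(x_i)\xi_i$, where $\tau$ is a fixed positive Lipschitz function on $[0,1]$, and the $\xi_i$ are i.i.d. from a fixed law with $E\xi=0$ and $0<E|\xi|<\infty$.

In both cases $R\ge n^{-1/2}\sum|\varepsilon_i|\ge cn^{1/2}$ with probability tending to one. Also $R=o_P(n)$; under (E2) this follows from $R^2\le\max|\varepsilon_i|\sum|\varepsilon_i|$. We may therefore fix integers $\kappa_n$ with

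$$\kappa_n=o(n),\qquad R=o_P(\kappa_n). \tag{2.1}$$

For a function $h$ on a finite range of consecutive integers, let $[h]=\max_k|h(k)|+\sum_k|h(k+1)-h(k)|$. This norm satisfies $[hh']\le[h][h']$.

**Lemma 1.** *Let $u_1,\dots,u_n$ be independent with mean zero and variances at most $s^2$. Then, with an absolute constant $C$,*

$$E\max_k\Big\{\sum_ih_i(k)u_i\Big\}^2\le Cs^2\sum_i[h_i]^2,\qquad E\max_k\Big\{\sum_{i<j}h_{ij}(k)u_iu_j\Big\}^2\le Cs^4\sum_{i<j}[h_{ij}]^2 .$$

*Proof.* Write either sum as $T_k(u)=\sum_\alpha h_\alpha(k)u_\alpha$, where $u_\alpha=\prod_{i\in\alpha}u_i$. Each $h_\alpha$ is the difference of two non-negative non-decreasing functions bounded by $[h_\alpha]$, so we may assume that it is such a function. Extend it by zero one step to the left.

If $u'$ is an independent copy of $u$, then $T_k(u)=E\{T_k(u-u')\mid u\}$. By Jensen's inequality we may thus take the $u_i$ symmetric, at the cost of doubling $s^2$.

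Condition on their absolute values and put $F_k=\sum h_\alpha(k)^2u_\alpha^2$. For $k<l$, the increment $T_l-T_k$ is a polynomial of degree at most two in independent signs, with second moment at most $F_l-F_k$. For such a polynomial $ET^4\le81(ET^2)^2$ (Bonami, 1970). Hence $P(|T_l-T_k|\ge y)\le81(F_l-F_k)^2y^{-4}$. By theorem 12.2 of Billingsley (1968), these bounds on all increments imply $P(\max_k|T_k|\ge y)\le CF^2y^{-4}$, where $F=\max_kF_k$. Integration gives $E\max T_k^2\le CF$, and it remains to average over the absolute values. ∎

Let $\nu_j(k)=\#\{i:j\in N_k(i)\}$. This number is non-decreasing in $k$, and, with $\gamma=2$,

$$\sum_j\nu_j(k)=nk,\qquad \nu_j(k)\le\gamma k. \tag{2.2}$$

In an irregular design some points are seldom used as neighbours. The next lemma shows that there are few of them.

**Lemma 2.** *For $y\ge0$ and $1\le k<n$, at most $6n(y+1)/k$ indices $j$ have $\nu_j(k)\le y$.*

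*Proof.* Split the indices into at most $3n/k$ runs of length at most $\lfloor k/2\rfloor+1$. In one run, let $j\le j'$ be the first and last indices with $\nu(k)\le y$. If $j<i<j'$, then $I_{k+1}(x_i)$ extends at least $k/2$ steps to one side of $i$, so it contains $j$ or $j'$. Thus $j'-j-1\le2y$, and the run contains at most $2y+2$ such indices. ∎

## 3. Exact uniform confidence bounds for all k

**Lemma 3.** *If $u_1,\dots,u_n$ are independent with mean zero, then for $y>0$*

$$P\Big(\max_{j\le l}\Big|\sum_{i=j}^lu_i\Big|\ge y\Big)\le2y^{-2}\sum_iEu_i^2 .$$

*Proof.* Let $U_0=U_0'=0$, $U_l=(U_{l-1}+u_l)^+$ and $U'_l=(U'_{l-1}-u_l)^+$. The event says that $\max(U_l,U_l')\ge y$ for some $l$. The process $U_l^2+U_l'^2-2\sum_{i\le l}Eu_i^2$ is a supermartingale. Stop it at the first such $l$, or at $n$ if there is none. ∎

The recursion is that of Page (1954), and we claim no novelty for the lemma. See Dubins, Gilat & Meilijson (2009) for related sharp bounds in expectation.

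Let $v=\sum\operatorname{var}\varepsilon_i$ be finite. By Lemma 3, with probability at least $1-\alpha$,

$$|\hat m_k(x)-\bar m_k(x)|\le(2v/\alpha)^{1/2}/k\qquad\text{for all $x$ and all $k$}. \tag{3.1}$$

The exact band of BDY is between $2$ and $8^{1/2}$ times as wide. Since $|\bar m_k-m|\le L\Delta(k)^\beta$ for $m\in\mathcal H(\beta,L)$, their theorem follows from (3.1).

To treat $\hat k$ we must show that it is large compared with $R$. We must also bound the bias differently, since $\Delta(\hat k)$ need not be small.

## 4. Bounds for the cross-validation criterion

Let $W_k$ be the matrix with entries $k^{-1}1\{j\in N_k(i)\}$, so that $CV(k)=\|(I-W_k)Y\|^2$. As in Li (1984) and Azadkia (2019), we expand this quadratic form. Write $Y=f+e$ with $f$ non-random, and put

$$b_k=(I-W_k)f,\qquad B_k=\|b_k\|^2,\qquad g_k=(I-W_k)^Tb_k,$$

$$D_k=\sum_j\nu_j(k)e_j^2,\qquad Q_k(e)=\sum_{i\ne j}q_{ij}(k)e_ie_j,$$

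where $q_{ij}(k)$ are the entries of $W_k^TW_k-W_k-W_k^T$. Then

$$\Gamma_k:=CV(k)-\|e\|^2=B_k+V_k+2\langle e,g_k\rangle,\qquad V_k=D_k/k^2+Q_k(e). \tag{4.1}$$

From now on $K$ runs through the powers of two $1,2,4,\dots$ below $n$, and $k\sim K$ means $K\le k<\min(2K,n)$. Let $\omega_i(K)$ be the maximum of $|f_i-f_j|$ over $j\in N_k(i)$ and $k\sim K$.

**Lemma 4.** *For $k\sim K$ we have $|q_{ij}(k)|\le C/k$, $B_k\le\sum_i\omega_i(K)^2$ and $\max_i|g_k(i)|\le C\max_i\omega_i(K)$. If $u$ is as in Lemma 1, then*

$$E\max_{k\sim K}Q_k(u)^2\le \frac{Cs^4n}K,\qquad E\max_{k\sim K}\Big\{\sum_{j\ne i}q_{ij}(k)u_j\Big\}^2\le \frac{Cs^2}K,$$

$$E\max_{k\sim K}\langle u,g_k\rangle^2\le Cs^2\sum_i\omega_i(K)^2 .$$

*The constants depend only on $\gamma$ in (2.2).*

*Proof.* Let $\bar W$ be the matrix of the norms $[\,\cdot\,]$ of the entries of $W_k$ over $k\sim K$. The sets $N_k(i)$ increase with $k$. Hence $\bar W_{ij}\le4/K$, and $\bar W_{ij}=0$ unless $j$ belongs to the largest of these sets. By (2.2), the row and column sums of $\bar W$ are bounded, and therefore so is its operator norm.

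It follows that $\bar W^T\bar W+\bar W+\bar W^T$ has entries at most $C/K$ and bounded row sums. These entries dominate $[q_{ij}]$, so $\sum_j[q_{ij}]^2\le C/K$.

Next, $b_k(i)=\sum_j(W_k)_{ij}(f_i-f_j)$. Thus $|b_k(i)|\le\omega_i(K)$ and $[b(i)]\le C\omega_i(K)$. The vector of norms $[g(i)]$ is therefore dominated by $C(I+\bar W^T)\omega(K)$. Now apply Lemma 1. ∎

Multiply the first expectation in Lemma 4 by $K^2(n/K)^{1/2}$ and sum over $K$. As $\sum_K(K/n)^{1/2}$ is bounded, we obtain

$$\max_k\,k(n/k)^{1/4}|Q_k(u)|=O_P(ns^2). \tag{4.2}$$

Under (E1), with $e=\varepsilon$, we also have, with probability tending to one,

$$D_k\ge cns_n^2k\qquad\text{for all }k. \tag{4.3}$$

Indeed, $\sum_j\nu_j(K)|\varepsilon_j|$ has mean at least $as_nnK$ and variance at most $\gamma s_n^2nK^2$. So it exceeds $as_nnK/2$ for every $K$, except with probability $O(n^{-1}\log n)$. The Cauchy–Schwarz inequality and the monotonicity of $D_k$ give (4.3). So far this section has used only (2.2) and the nesting of the neighbourhoods.

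Now let $f\in\mathcal H(\beta,L')$ with $1/2<\beta\le1$, and put $\lambda_k=L'\Delta(k)^{\beta-1/2}$. We have $\omega_i(K)\le L'(x_{i+2K}-x_{i-2K})^\beta$. The differences $x_{i+2K}-x_{i-2K}$ are at most $4\Delta(K)$, and their sum is at most $4K$. Hence

$$\max_i\omega_i(K)\le C\lambda_K,\qquad\sum_i\omega_i(K)^2\le CK\lambda_K^2,\qquad B_k\le Ck\lambda_k^2. \tag{4.4}$$

**Lemma 5.** *Assume (E1) or (E2), and fix $1/2<\beta\le1$ and $\delta>0$. There are a constant $C$ and positive numbers $\delta_n\to0$, and for every $M\ge1$ there are $\eta>0$ and $n_0$, with the following property.*

*For $n\ge n_0$, $L>0$, $m\in\mathcal H(\beta,L)$ and $z\in[0,1]$, we can write $Y=f+e$ with a non-random $f\in\mathcal H(\beta,L')$, where $L'=L+\delta_n$ and $\sup|f-m|\le\delta_n$. With probability at least $1-\delta$, for all $k<n$:*

(i) $|\langle e,g_k\rangle|\le CR\lambda_k$ *and* $|V_k|\le CR^2/k$;

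(ii) $\sup_x|\bar e_k(x)|\le CR/k$, *and* $|\bar e_k(z)|\le\delta_n$ *if* $k\ge R$;

(iii) $V_k\ge\eta R$ *if* $k\le MR$.

*Proof.* We discard finitely many events. The probability of each either tends to zero or is made small compared with $\delta$ by the choice of a constant. The number $M$ enters only in the proof of (iii).

*The decomposition.* Under (E1), take $f=m$, $e=u=\varepsilon$, $w=0$, $G=\emptyset$ and $t=s_nn^{1/2}$.

Under (E2), fix a large $A$ and define $t=t_n$, for large $n$, by $nE\min(1,\xi^2/t^2)=A$. Then $t\to\infty$, and $t^2\ge cn$ because $At^2/n=E\min(t^2,\xi^2)$. Let

$$\mu=E\xi1\{|\xi|\le t\},\qquad \zeta_i=\xi_i-\mu,\qquad G=\{i:|\xi_i|>t\},$$

$$f=m+\mu\tau,\qquad e_i=\tau(x_i)\zeta_i,\qquad w_i=\varepsilon_i1\{i\in G\},\qquad u=e-w.$$

Since $\mu\to0$, the function $f$ is as required. Since also $R^2\ge cn$, both $\|e\|$ and $\rho=\|\zeta\|$ lie between $cR$ and $CR$.

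In both cases the $u_i$ are independent with mean zero and variance at most $Ct^2/n$. Also $\|w\|\le R$ and $P(i\in G)\le C/n$, so we may assume $|G|\le C$. We may further assume

$$D_1\ge ct^2,\qquad t\le CR. \tag{4.5}$$

The second inequality follows from the first, because $D_1\le2\|e\|^2$. Under (E1) the first is part of (4.3). Under (E2), the sum $\sum_j\nu_j(1)\min(1,\xi_j^2/t^2)$ has mean $A$ and variance at most $2A$. So it is at least $A/2$, except with probability $8/A$. In that case $\sum\nu_j(1)\zeta_j^2\ge At^2/4-n\mu^2\ge ct^2$.

*Proof of (i).* By Lemma 4 and (4.4),

$$E\sum_K\lambda_K^{-2}\max_{k\sim K}\langle u,g_k\rangle^2\le Ct^2\sum_KK/n\le Ct^2 .$$

Also $|\langle w,g_k\rangle|\le C|G|^{1/2}R\lambda_k$. With Markov's inequality and (4.5), this gives the first bound.

For the second, write

$$Q_k(e)-Q_k(w)=Q_k(u)+2\sum_{i\in G}w_i\sum_{j\ne i}q_{ij}(k)u_j .$$

For $k\sim K$, the last term is at most $2RZ_K$ in absolute value, where

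$$Z_K^2=\sum_{i\in G}\max_{k\sim K}\Big\{\sum_{j\ne i}q_{ij}(k)u_j\Big\}^2 .$$

The $i$th maximum is independent of the event $i\in G$. Hence $EZ_K^2\le Ct^2/(nK)$ by Lemma 4. Summing over $K$ as for (4.2), we may assume

$$|Q_k(e)-Q_k(w)|\le CR^2k^{-1}(k/n)^{1/4}\qquad\text{for all }k. \tag{4.6}$$

Finally, $|Q_k(w)|\le C|G|R^2/k$ and $D_k\le2k\|e\|^2$. This proves (i).

*Proof of (ii).* The first bound follows from Lemma 3 for $u$ and from $\sum|w_i|\le|G|^{1/2}R$. By (2.1), it implies the second for $k>\kappa_n$, provided $\delta_n$ tends to zero slowly enough.

With probability tending to one, $G$ does not meet $I_{\kappa_n}(z)$. The sets $I_k(z)$ are nested, so by Kolmogorov's inequality we may assume that $k|\bar u_k(z)|\le Ct(\kappa_n/n)^{1/2}$ for all $k\le\kappa_n$. In view of (4.5), this covers $R\le k\le\kappa_n$.

*Proof of (iii).* We may assume $MR\le\kappa_n$. Under (E1) we may also assume $R\le Ct$. Then (4.2) and (4.3) give $V_k\ge ct^2/k\ge cR/M$ for $k\le MR$.

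Now assume (E2). The probability that two elements of $G$ are within $2\kappa_n$ of each other is $O(\kappa_n/n)$. Since $q_{ij}(k)=0$ for $|i-j|>2k$, we may assume $Q_k(w)=0$ for $k\le MR$.

To bound $D_k$ from below, fix a small $\alpha>0$ and a large power of two $K_0$. Let

$$F_K=\{j:\nu_j(K)\le\alpha K(K/\rho)^{1/4}\}.$$

Condition on the unordered values of the $\zeta_j$. This fixes $\rho$ and $F_K$, and each $\zeta_j^2$ has conditional mean $\rho^2/n$. By Markov's inequality and Lemma 2, the conditional probability that $\sum_{j\in F_K}\zeta_j^2>\rho^2/2$ is at most

$$2|F_K|/n\le12\{\alpha(K/\rho)^{1/4}+1/K\}.$$

The sum of these bounds over $K_0\le K\le CM\rho$ is at most $C(\alpha M^{1/4}+1/K_0)$, which we make small. Off these events, the indices outside $F_K$ carry at least half of $\rho^2$. Since $D_k\ge D_K$ for $k\sim K$, it follows that

$$D_k/k^2\ge c\alpha R^2k^{-1}(k/R)^{1/4},\qquad K_0\le k\le MR .$$

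Because $R=o_P(n)$, this dominates the bound (4.6). In this range, therefore, $V_k\ge c\alpha R(R/k)^{3/4}\ge c\alpha M^{-3/4}R$.

There remain the finitely many $k<K_0$. For these, Lemma 4 and the bound on $EZ_K^2$ show that $Q_k(e)-Q_k(w)=(t^2+Rt)\,O_P(n^{-1/2})$. This is $o_P(t^2)$, since $R=o_P(n)$ and $t^2\ge cn$. By (4.5) we may then assume $V_k\ge ct^2/K_0^2\ge R$. ∎

## 5. The neighbourhood size chosen by cross-validation

**Lemma 6.** *In the setting of Lemma 5 there is $\theta>0$, depending on $\delta$ and $M$ but not on $L$, $m$ or $z$, with the following property. For large $n$, with probability at least $1-2\delta$, statements (i)–(iii) hold, and $\lambda_{\lceil R\rceil}\le\theta$ implies*

$$\hat k>MR,\qquad B_{\hat k}+|\Gamma_{\hat k}|\le C(1+L)R .$$

*Proof.* Write $\lambda=\lambda_{\lceil R\rceil}$, and let $k_1=J\lceil R\rceil$ for a fixed integer $J\ge M$. With probability tending to one, $R\ge1$ and $k_1<n$. By subadditivity of $\Delta$, we have $\lambda_k\le J^{1/2}\lambda$ for $k\le k_1$. Thus (4.1), (4.4) and Lemma 5 give

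$$\Gamma_{k_1}\le CR\,(J^{-1}+J^2\lambda^2+J^{1/2}\lambda),\qquad \min_{k\le MR}\Gamma_k\ge R\,(\eta-CJ^{1/2}\lambda).$$

Choose $J$ with $C/J<\eta/2$. Then choose $\theta\le1$ so small that the first bound is below the second whenever $\lambda\le\theta$. This forces $\hat k>MR$.

Now $\Gamma_{\hat k}\le\Gamma_{\lceil R\rceil}\le CR$. Since $\hat k>R$, (i) gives $|\Gamma_{\hat k}-B_{\hat k}|\le C(1+L)R$. As $B_{\hat k}\ge0$, the second claim follows. ∎

## 6. Bias and consistency

Lemma 6 controls the sum of the squared biases at the design points, and we need their supremum over $[0,1]$. In an irregular design, $\bar f_k$ can change abruptly between neighbouring design points. It turns out, however, to be nearly monotone on short intervals, and this is enough.

**Lemma 7.** *If $f\in\mathcal H(\beta,L)$ with $0<\beta\le1$, then for all integers $l\ge1$ and $1\le k<n$,*

$$\sup_x|\bar f_k(x)-f(x)|\le(B_k/l)^{1/2}+CL\Delta(l)^\beta+L/k,$$

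*where $C$ is an absolute constant.*

*Proof.* Let $r=k+1$ and $h=\Delta(l)$. Since $|\bar f_k-\bar f_r|\le L/k$, it suffices to treat $\bar f_r$. We may assume $h<1/2$, as the bias never exceeds $L$.

Call $x_i$ *good* if $|\bar f_r(x_i)-f(x_i)|\le(B_k/l)^{1/2}$. Since $f(x_i)-\bar f_r(x_i)=kb_k(i)/r$, any $l$ consecutive design points include a good one. Fix $x$. Either $x\le h$ or there is a good $x'\in[x-h,x]$. Either $x\ge1-h$ or there is a good $x''\in[x,x+h]$.

Suppose first that both $x'$ and $x''$ exist. As $y$ passes the midpoint $(x_j+x_{j+r})/2$, the set $I_r(y)$ moves one step to the right, and $\bar f_r(y)$ jumps by $(f_{j+r}-f_j)/r$. Let $S$ be the set of $j$ whose midpoints lie in $[x',x'')$.

If $|S|>2r$, then $[x',x'']$ contains at least $r$ design points, because $x'$ and $x''$ belong to their own neighbourhoods. The bias at $x$ is then at most $Lh^\beta$.

Let $|S|\le2r$. For $j<j'$ in $S$, the numbers $x_{j'}-x_j$ and $x_{j'+r}-x_{j+r}$ are positive with sum at most $4h$. So any two of the jumps differ by at most $8Lh^\beta/r$. Replacing every jump by the first one shows that $\bar f_r$ is within $16Lh^\beta$ of a monotone function on $[x',x'']$. Hence $\bar f_r(x)$ is within $32Lh^\beta$ of the interval with end points $\bar f_r(x')$ and $\bar f_r(x'')$. Both end points are within $(B_k/l)^{1/2}+Lh^\beta$ of $f(x)$, and the bound follows.

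Suppose next that only $x''$ exists, so that $x\le h$. If $1\in I_r(x'')$, then $I_r(x)=I_r(x'')$ and the bound is immediate. Otherwise the points of $I_r(x'')$ are within $x''-x_1\le2h$ of $x''$, and hence within $3h$ of $x$. The bias at $x$ is then at most $3Lh^\beta$. The case where only $x'$ exists is symmetric. ∎

Lemmas 5–7 lead to our main result.

**Theorem 1.** *Let $0\le x_1<\dots<x_n\le1$, and let the errors be independent with mean zero and satisfy (E1) or (E2). The following are equivalent.*

(a) *There are non-random integers $k_n\ge1$ such that*

$$\sum_{i=1}^n\varepsilon_i^2=o_P(k_n^2)\qquad\text{and}\qquad\Delta(k_n)\to0. \tag{6.1}$$

(b) *For all $1/2<\beta\le1$, $L>0$ and $y>0$,*

$$\sup_{m\in\mathcal H(\beta,L)}P\Big\{\sup_x|\hat m_{\hat k}(x)-m(x)|>y\Big\}\to0. \tag{6.2}$$

(c) *For every fixed Lipschitz function $m$, $\sup_x|\hat m_{\hat k}(x)-m(x)|\to0$ in probability.*

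*Under (E1), condition (6.1) is equivalent to (1.1).*

*Proof.* The last statement holds because, under (E1), both $R^2$ (in probability) and $\sum\operatorname{var}\varepsilon_i$ are of exact order $ns_n^2$. Clearly (b) implies (c).

Assume (a), and fix $\delta$ and $M$. With probability tending to one, $\lceil R\rceil\le k_n$, so that $\lambda_{\lceil R\rceil}\le\lambda_{k_n}\to0$. The conclusions of Lemma 6 therefore hold with probability at least $1-3\delta$ for large $n$. Write

$$\hat m_{\hat k}-m=\bar e_{\hat k}+(\bar f_{\hat k}-f)+(f-m).$$

Apply (ii) to the first term, and Lemma 7 with $l=k_n$ to the second. This gives

$$\sup_x|\hat m_{\hat k}(x)-m(x)|\le C\{M^{-1}+(R/k_n)^{1/2}+\Delta(k_n)^\beta+R^{-1}\}+\delta_n .$$

Here $C$ depends neither on $M$ nor on $m\in\mathcal H(\beta,L)$. All terms but the first tend to zero in probability. Since $M$ and $\delta$ are arbitrary, (b) follows.

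It remains to show that (c) fails if (a) does. Let $n(J)$ be the number of design points in a closed interval $J\subset[0,1]$ of positive length. Suppose that $R=o_P\{n(J)\}$ for every $J$. Divide $[0,1]$ into $r_n$ equal intervals, and let $k_n$ be the smallest of their counts. If $r_n\to\infty$ slowly enough, then $R=o_P(k_n)$. Moreover $\Delta(k_n)\le2/r_n$, so (a) holds.

Thus, if (a) fails, there are $J$, $M\ge1$ and $\delta>0$ such that $P\{n(J)\le MR\}\ge3\delta$ for infinitely many $n$. Take $\theta$ from Lemma 6 for $\beta=1$, $\delta$ and $2M$. Let

$$m(x)=\tfrac12\theta\operatorname{dist}(x,\mathbb R\setminus J),$$

and let $z$ be the midpoint of $J$, where $m$ has its maximum. For large $n$ we have $\lambda_k\le\theta/2+\delta_n\le\theta$ for all $k$.

Along the subsequence, with probability at least $\delta$, statement (ii) holds and $\hat k>2MR\ge2n(J)$. Fewer than half of the neighbours of $z$ then lie in $J$, so $\bar m_{\hat k}(z)\le m(z)/2$. By (ii), $\hat m_{\hat k}(z)\le m(z)/2+2\delta_n$. As $m(z)>0$ is fixed, (c) fails. ∎

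The proof shows that (a) holds when $R=o_P\{n(J)\}$ for every $J$. Since $R=o_P(n)$, we obtain the following.

**Corollary.** *Assume (E1) or (E2). If $\liminf n(J)/n>0$ for every interval $J\subset[0,1]$ of positive length, then (6.2) holds for all $1/2<\beta\le1$.*

The design condition holds almost surely for a sample from any continuous distribution with support $[0,1]$.

## 7. Asymptotic confidence bands

The band (3.1) holds for all $k$ simultaneously, so it holds at $\hat k$. The minimum of the criterion supplies the variance estimate that it needs.

Assume (E2) with $E\xi^2<\infty$, condition (a), and $m\in\mathcal H(\beta,L)$ with $\beta>1/2$. Then (E1) holds with constant $s_n$, and we may take $e=\varepsilon$ in Lemma 5. By Lemma 6, $CV(\hat k)=R^2+O_P(R)$. The law of large numbers gives $R^2/v\to1$ in probability. Hence

$$\hat m_{\hat k}(x)\pm\{2\,CV(\hat k)/\alpha\}^{1/2}/\hat k$$

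covers $\bar m_{\hat k}(x)$ for all $x$ with asymptotic probability at least $1-\alpha$. Its width tends to zero in probability, because $\hat k/R\to\infty$. If $\beta$ and $L$ are known, adding $L\Delta(\hat k)^\beta$ to the half-width gives a band for $m$, though this extra term need not tend to zero.

## 8. Rough regression functions and several regressors

Let $x_1,\dots,x_n$ now be distinct points of $[0,1]^d$, with $d$ fixed and distances Euclidean. Let $0<\beta\le\min(1,d/2)$, and put

$$p=1+\frac d{2\beta},\qquad k_*=n^{1/p},\qquad h_*=(k_*/n)^{1/d},$$

so that $nh_*^{2\beta}=n/k_*$. We call the design *evenly spread* if there is $C_0$ such that, for large $n$, every axis-parallel cube in $[0,1]^d$ of side $h\ge h_*$ contains between $nh^d/C_0$ and $C_0nh^d$ design points. This holds for regular grids. It also holds almost surely for samples from a density bounded away from zero and infinity on the cube.

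**Theorem 2.** *Let $0<\beta\le\min(1,d/2)$ and $L>0$, and let the design be evenly spread. Let the errors be i.i.d. from a fixed law with mean zero and variance $\sigma^2\in(0,\infty)$. Then (6.2) holds for all $y>0$ if and only if*

$$y^pP(|\varepsilon_1|>y)\to0\qquad(y\to\infty). \tag{8.1}$$

*Proof.* We begin with some geometry. The cone argument of Stone (1977) gives (2.2) with $\gamma$ depending only on $d$. To see this, cover $\mathbb R^d$ by $\gamma$ cones with vertex $x_j$, in each of which all angles are below $\pi/3$. Among any $k+1$ other design points in one cone, the farthest from $x_j$ is strictly closer to the remaining $k$ than to $x_j$. So each cone contributes at most $k$ to $\nu_j(k)$.

Let $r_k(x)$ be the distance from $x$ to its $k$th nearest design point. It is Lipschitz in $x$ with constant one. Counting points in cubes gives, for $w\ge h_*$,

$$r_k(x)\le C\{(k+k_*)/n\}^{1/d},\qquad \#\big\{i:\big||x_i-x|-r\big|\le w\big\}\le Cnw(r+w)^{d-1}. \tag{8.2}$$

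We use (4.1) with $f=m$ and $e=\varepsilon$. Lemma 4, (4.2) and (4.3) remain valid. Given $\delta>0$, for large $n$ we therefore have, with probability at least $1-\delta$,

$$|V_k|\le Cn/k\quad(k<n),\qquad V_k\ge cn/k\quad(k\le k_*). \tag{8.3}$$

Further, suppose that $\omega_i(K)\le\omega$ for all $i$ and all $K$ in some range. Lemma 4 then gives, over the corresponding $k$,

$$B_k\le n\omega^2,\qquad\max_k|\langle\varepsilon,g_k\rangle|=O_P\{(n\omega^2\log n)^{1/2}\}. \tag{8.4}$$

We work on the event (8.3) and freely discard events whose probability tends to zero.

*Sufficiency.* All bounds in this part are uniform in $m\in\mathcal H(\beta,L)$. For $k\le2k_*$ we can take $\omega=Ch_*^\beta$ in (8.4). Hence $\Gamma_{\lceil k_*\rceil}\le Cn/k_*$, whereas $\Gamma_k\ge cn/k-n/k_*$ for $k\le k_*$. It follows that $\hat k\ge\eta k_*$ for some $\eta>0$. Taking $\omega=C$ for all $k$, we then get $B_{\hat k}=o(n)$ from (4.1).

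Consider the bias, and fix small $a,w>0$. If $\hat k\le an$, the bias is at most $Ca^{\beta/d}+o(1)$ by (8.2).

If $\hat k>an$, fix $x$. A subcube of side $w$ containing $x$ has at least $nw^d/C_0$ design points, so one of them, $x_i$, has $|b_{\hat k}(i)|=o(1)$. Hence $|\bar m_{\hat k}(x_i)-m(x_i)|=o(1)$. The sets $I_{\hat k}(x)$ and $I_{\hat k}(x_i)$ differ only in points whose distance from $x$ is within $2d^{1/2}w$ of $r_{\hat k}(x)$. By (8.2) there are at most $Cnw$ such points. The bias at $x$ is thus at most $Cw/a+Cw^\beta+o(1)$, uniformly in $x$. Choosing first $a$ and then $w$ makes the bias as small as we please.

For the random part, (8.1) provides numbers $y_n=o(k_*)$ with $y_n\ge k_*^{1/2}$ and $nP(|\varepsilon_1|>y_n)\to0$. We may therefore truncate the errors at $y_n$. Centring the truncated errors changes every average by $o(1)$.

By Bennett's (1962) inequality, a sum of independent centred variables, bounded by $b$ and with total variance at most $v$, exceeds $y$ in absolute value with probability at most $2\exp\{-(y/2b)\log(1+by/v)\}$. So a given average of $k\ge\eta k_*$ centred truncated errors exceeds a fixed $a>0$ in absolute value with probability at most

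$$2\exp\Big\{-\frac{a\eta k_*}{4y_n}\log\Big(1+\frac{2ay_n}{\sigma^2}\Big)\Big\}.$$

This tends to zero faster than any power of $n$. The set $I_k(x)$ is determined by $k$ and by the position of $x$ relative to the $\binom n2$ bisecting hyperplanes; Jiang (2019) counts neighbourhoods in the same way. There are thus only $O(n^{2d+1})$ such sets, and Bonferroni's inequality completes the proof of sufficiency.

*Necessity.* We construct $m=m_n$ for which $\hat k=O(k_*)$ with high probability. Fix $T\ge4$; the constants $c,C$ below do not depend on $T$. Divide $[0,1]^d$ into cubes of side $h$, where $Th_*\le h\le2Th_*$.

Cut each cube in half across the first coordinate, and let $\phi_1,\phi_2$ be the distances to the complements of the two halves. Each $\phi_j$ is at least $h/8$ on a cube of side $h/4$, which contains at least $cnh^d$ design points. On each cube of the partition put

$$m=Lh^{\beta-1}(a_1\phi_1-a_2\phi_2).$$

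Here $a_1,a_2>0$, with $\max(a_1,a_2)=1$, are chosen so that $m$ sums to zero over the design points of that cube. The function $m$ has Lipschitz constant $Lh^{\beta-1}$ and satisfies $|m|\le Lh^\beta/4$. Hence $m\in\mathcal H(\beta,L)$. With $\Lambda=nh^{2\beta}$, we have

$$\sum_im(x_i)^2\ge c\Lambda,\qquad \Lambda\ge T^{2\beta}n/k_* .$$

By (8.4) with $\omega=Lh^\beta$, the linear terms in (4.1) are $o_P(\Lambda)$, uniformly in $k$. By (8.3), $|V_k|\le C\Lambda T^{-2\beta}$ for $k\ge k_*$. The Lipschitz bound and (8.2) give $B_{\lceil k_*\rceil}\le C\Lambda T^{-2}$.

Now let $k\ge T^{2d}k_*$. Only cubes meeting the sphere of radius $r_k(x)$ about $x$ contribute to $\bar m_k(x)$. So by (8.2),

$$|\bar m_k(x)|\le Ck^{-1}h^\beta\,nh\,(k/n)^{(d-1)/d}\le Ch^\beta/T .$$

Since $|b_k(i)|\ge|m(x_i)-\bar m_{k+1}(x_i)|$, we get $B_k^{1/2}\ge(c-C/T)\Lambda^{1/2}$. For large $T$, all such $k$ therefore have $\Gamma_k>\Gamma_{\lceil k_*\rceil}$. Thus $\hat k<T^{2d}k_*$ with probability at least $1-\delta-o(1)$.

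Suppose that (8.1) fails, and put $\pi_n=P(|\varepsilon_1|>k_*/2)$. Then $n\pi_n\ge a$ along a subsequence, for some $a\in(0,1]$. Let $n'=\lceil a/\pi_n\rceil$, so that $n'\le n$ and $a\le n'\pi_n\le2$. With probability at least $1-e^{-a}$, some $i\le n'$ has $|\varepsilon_i|>k_*/2$. For each $i$, the event

$$\max_{k\le T^{2d}k_*}\Big|\sum_{j\in I_k(x_i)\setminus\{i\}}\varepsilon_j\Big|>k_*/4$$

is independent of $\varepsilon_i$. By Kolmogorov's inequality it has probability $O(1/k_*)$. So the probability that it occurs for some $i\le n'$ with $|\varepsilon_i|>k_*/2$ tends to zero.

Along the subsequence, with probability at least $1-e^{-a}-\delta-o(1)$, some $i$ therefore has

$$|\hat m_{\hat k}(x_i)-m(x_i)|\ge(4T^{2d})^{-1}-Lh^\beta .$$

Take $\delta<1-e^{-a}$. Since $h\to0$, (6.2) fails. ∎

Table 1 collects the results.

Table 1. *Conditions for (6.2), with non-degenerate centred i.i.d. errors, a regular grid and $0<\beta\le1$*

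| Smoothness | Condition on the errors |
|---|---|
| $\beta>d/2$ | a finite mean suffices |
| $\beta=d/2$ | a finite variance suffices |
| $\beta<d/2$ | given a finite variance, (8.1) is necessary and sufficient |

For $d=1$ and $\beta<1/2$ we have $p>2$. On a regular grid with finite variance, (1.1) holds with $k_n=\lceil n^{2/3}\rceil$, and yet (8.1) can fail. So Theorem 1(b) cannot be extended to any $\beta<1/2$.

## 9. Illustrations

*No non-random k works for all integrable errors.* Let $x_i=i/(n+1)$ and $m(x)=x$, and let $k_n$ be any sequence. If $\liminf k_n/n>0$, the bias at $0$ does not vanish, and $\hat m_{k_n}$ is inconsistent for any symmetric errors.

Otherwise choose $n_1<n_2<\cdots$ with $k_{n_j}\le2^{-j}n_j$. Let the error law have mass $1/(2n_j)$ at each of $\pm k_{n_j}$, $j\ge1$, and the remaining mass at $0$. This law is integrable. When $n=n_j$, the largest absolute error is at least $k_n$ with probability at least $1-e^{-1}$. Reversing its sign changes the estimate at its design point by at least $2$. Hence $\sup|\hat m_{k_n}-m|\ge1$ with probability at least $(1-e^{-1})/2$. By the corollary, $\hat m_{\hat k}$ is uniformly consistent for this same law.

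*A thinly sampled region.* Spread $\lceil n^a\rceil$ points evenly over $(1/2,1]$, where $0<a<1$, and the others evenly over $[0,1/2]$. Then $\Delta(k_n)\to0$ exactly when $k_n=o(n^a)$. For centred i.i.d. errors of finite positive variance, the statements of Theorem 1 hold if and only if $a>1/2$. If $P(|\varepsilon_1|>y)\sim y^{-q}$ with $1<q<2$, then $R$ is of exact order $n^{1/q}$, and they hold if and only if $a>1/q$. Light tails do not lower the threshold $1/2$, although for normal errors the non-random choice $k=\lceil n^{a/2}\rceil$ is consistent for every $a$.

*Errors of very unequal size.* Let $x_i=i/(n+1)$ and $m=0$. Let three adjacent errors in the middle be independent random signs, and let all other errors vanish. Then (1.1) holds whenever $k_n\to\infty$ and $k_n=o(n)$. With probability $1/4$ the three signs agree. In that case $CV(1)=2$, while $CV(k)\ge3(1-2/k)^2>2$ for $k\ge11$. So $\hat k\le10$ and $\sup|\hat m_{\hat k}|\ge1/10$. Some assumption such as (E1) or (E2) is therefore needed in Theorem 1.

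## References

Azadkia, M. (2019). Optimal choice of $k$ for $k$-nearest neighbor regression. arXiv:1909.05495.

Bennett, G. (1962). Probability inequalities for the sum of independent random variables. *J. Amer. Statist. Assoc.* **57**, 33–45.

Bettinger, J., Portier, F. & Saumard, A. (2025). On the pointwise and sup-norm errors for local regression estimators. arXiv:2507.07132.

Billingsley, P. (1968). *Convergence of probability measures.* Wiley, New York.

Bjerve, S., Doksum, K. A. & Yandell, B. S. (1985). Uniform confidence bounds for regression based on a simple moving average. *Scand. J. Statist.* **12**, 159–169.

Bonami, A. (1970). Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier* **20**, 335–402.

Cheng, P. E. (1984). Strong consistency of nearest neighbor regression function estimators. *J. Multivariate Anal.* **15**, 63–72.

Chetverikov, D. (2024). Tuning parameter selection in econometrics. arXiv:2405.03021.

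Devroye, L. (1978). The uniform convergence of nearest neighbor regression function estimators and their application in optimization. *IEEE Trans. Inform. Theory* **24**, 142–151.

Dubins, L. E., Gilat, D. & Meilijson, I. (2009). On the expected diameter of an $L_2$-bounded martingale. *Ann. Probab.* **37**, 393–402.

Einmahl, U. & Mason, D. M. (2005). Uniform in bandwidth consistency of kernel-type function estimators. *Ann. Statist.* **33**, 1380–1403.

Jiang, H. (2019). Non-asymptotic uniform rates of consistency for $k$-NN regression. *Proc. AAAI Conf. Artif. Intell.* **33**. arXiv:1707.06261.

Leung, D. H.-Y. (2005). Cross-validation in nonparametric regression with outliers. *Ann. Statist.* **33**, 2291–2310.

Li, K.-C. (1984). Consistency for cross-validated nearest neighbor estimates in nonparametric regression. *Ann. Statist.* **12**, 230–240.

Li, K.-C. (1987). Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set. *Ann. Statist.* **15**, 958–975.

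Mukerjee, H. (1993). Nearest neighbor regression with heavy-tailed errors. *Ann. Statist.* **21**, 681–693.

Page, E. S. (1954). Continuous inspection schemes. *Biometrika* **41**, 100–115.

Stone, C. J. (1977). Consistent nonparametric regression. *Ann. Statist.* **5**, 595–645.

Wong, W. H. (1983). On the consistency of cross-validation in kernel nonparametric regression. *Ann. Statist.* **11**, 1136–1141.
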